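# A Short Proof of the Expanded Compute-and-Forward Theorem: Hashing, Posterior Sampling, and Dirichlet Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazer, Cadambe, Ntranos, and Caire established a rate region for recovering several finite-field linear combinations of message representatives over a real Gaussian channel with unequal powers. This paper gives a short, self-contained proof of their successive computation theorem, from which their parallel computation and multiple-receiver theorems follow. The codebooks come from a single random linear hash, so no shaping lattice is needed. The receiver draws one sample from the posterior distribution of the messages, and successive cancellation becomes a brief induction in the analysis. For fixed positive powers and fixed rates, one deterministic code serves every channel matrix and coefficient matrix whose region contains those rates, with no bound on the entries of either matrix.

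## I. Introduction

Suppose that several transmitters share a Gaussian channel and that a receiver wants only some linear combinations of their messages. Compute-and-forward [2] meets this demand with codebooks that have a common linear structure. Nazer *et al.* [1] extended the strategy to unequal powers and multiple combinations while keeping the messages over a finite field. Their central result is the successive computation theorem [1, Theorem 2].

The proof in [1] has many parts. It imports a chain of nested lattices that are good for both quantization and coding [7], constructs a linear labeling, and adds random dithers that are later fixed. At each step, the decoder cancels codewords over the finite field, quantizes, undoes the cancellation, and lifts the result to the reals with a second quantizer. Further lemmas transfer elimination and solvability from $\mathbb{R}$ to $\mathbb{Z}_p$ when $p$ is large relative to the coefficient matrix.

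We prove the same theorem from two lemmas and an induction. Beyond elementary probability, the only outside fact used is Bertrand's postulate. The savings come from three sources.

- **One hash does the shaping and the labeling.** Each transmitter sends a grid point in its power ball that has a prescribed hash value. A collision count and a union bound take the place of the lattice existence theorem.
- **The decoder has one step.** It samples a message tuple from the posterior. We show that the sampled and transmitted codewords have the same desired combinations *over the reals*, so nothing has to be undone, lifted, or solved modulo $p$.
- **Pigeonhole replaces elimination over $\mathbb{Z}_p$.** Dirichlet approximation reduces each cancellation to division by an integer whose size is bounded in terms of the powers and rates alone.

The same argument gives a power constraint on every codeword, and it does not need the bound on the channel matrix assumed in [1, Section II-B].

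### A. Related Work

The theorem of [1] builds on lattice codes for unequal powers [3], successive computation [4], algebraic successive cancellation [5], and linear labelings [6]. Ordentlich and Erez [7] simplified the underlying lattice existence theory, and Qi *et al.* [8] gave a further simplification for the point-to-point channel. Ling and Belfiore [9] showed how probabilistic shaping can replace the coarse lattice on that channel.

The closest alternative route to compute-and-forward uses nested linear codes with joint typicality. It was initiated by Padakandla and Pradhan [10] and developed by Lim *et al.* [11], [12] and Pastore *et al.* [13]. That route treats more general channels and reaches simultaneous decoding regions that we do not consider. It uses covering, packing, and Markov lemmas for linear codes, followed by a discretization limit for Gaussian inputs. Its problem statement fixes the channel and the coefficient matrix before the code is chosen, whereas [1] asks for one code that serves all of them.

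Most of our tools are borrowed. Encoding by inverting a linear hash follows Muramatsu and Miyake [14], [15]. The comparison of two experiments in Lemma 1 is the random binning method of Yassaee *et al.* [16], and the estimate behind it is the leftover hash lemma [17]. Counting grid points to bound the error probability of a random lattice is as in Loeliger [18] and [7]. Posterior sampling is used as a decoder in [19], and the decoder of [12] likewise reads the combinations off an entire candidate tuple. The contribution here is the resulting proof, in particular the induction in Section V, whose use of Dirichlet approximation we have not seen elsewhere.

### B. Paper Organization

Section II states the problem and Section III states the theorem. Section IV constructs the code, Section V analyzes the decoder, and Section VI concludes.

## II. Problem Statement

We use the model of [1].

### A. Notation

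Vectors are columns and logarithms are base 2 unless a base is shown. We write $\log^+ x=\max(0,\log x)$. The integers modulo a prime $p$ are denoted by $\mathbb{Z}_p$, with addition $\oplus$ and subtraction $\ominus$. An integer that multiplies a vector over $\mathbb{Z}_p$ is reduced modulo $p$. Row spans are taken over $\mathbb{R}$.

### B. Channel Model

There are $L$ transmitters with powers $P_1,\ldots,P_L>0$, and $\mathbf{P}=\mathrm{diag}(P_1,\ldots,P_L)$. Transmitter $\ell$ sends $\mathbf{x}_\ell\in\mathbb{R}^n$. A receiver with $N_{\mathrm r}$ antennas observes

$$\mathbf{Y}=\mathbf{H}\mathbf{X}+\mathbf{Z},\qquad \mathbf{X}=[\mathbf{x}_1~\cdots~\mathbf{x}_L]^{\mathsf T},$$

where $\mathbf{Z}$ has i.i.d. $\mathcal{N}(0,1)$ entries and is independent of the messages. Only the receiver knows $\mathbf{H}\in\mathbb{R}^{N_{\mathrm r}\times L}$ and the desired coefficient matrix $\mathbf{A}=(a_{m,\ell})\in\mathbb{Z}^{M\times L}$. The setting of [1] is $M=L$. It is convenient to allow any fixed $M$.

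### C. Formal Problem Statement

**Definition 1 (Messages).** A code has a prime $p$ and integers $0\le k_{\mathrm C,\ell}\le k_{\mathrm F,\ell}\le n$. The messages $\mathbf{w}_\ell$ are independent and uniform over $\mathbb{Z}_p^{k_{\mathrm F,\ell}-k_{\mathrm C,\ell}}$. The rate of user $\ell$ is $\frac{1}{n}(k_{\mathrm F,\ell}-k_{\mathrm C,\ell})\log p$, and its encoder sends $\mathbf{x}_\ell=\mathcal{E}_\ell(\mathbf{w}_\ell)$. ◊

**Definition 2 (Linear Combinations).** Let $k_{\mathrm C}=\min_\ell k_{\mathrm C,\ell}$ and $k_{\mathrm F}=\max_\ell k_{\mathrm F,\ell}$. A *representative* of $\mathbf{w}_\ell$ is a vector $\tilde{\mathbf{w}}_\ell\in\mathbb{Z}_p^{k_{\mathrm F}-k_{\mathrm C}}$ made up of $k_{\mathrm C,\ell}-k_{\mathrm C}$ arbitrary entries, then $\mathbf{w}_\ell$, then $k_{\mathrm F}-k_{\mathrm F,\ell}$ zeros. The receiver must output

$$\mathbf{u}_m=\bigoplus_{\ell=1}^L a_{m,\ell}\,\tilde{\mathbf{w}}_\ell,\qquad m=1,\ldots,M,$$

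for some choice of representatives. If there are several receivers, they must all use the same choice. ◊

## III. Main Results

Let $\tilde{\mathbf{A}}\in\mathbb{Z}^{M\times L}$ have rows $\tilde{\mathbf{a}}_m^{\mathsf T}$, and let $\tilde{\mathbf{A}}_{m-1}$ consist of its first $m-1$ rows. The effective noise variance at step $m$ is the least-squares minimum

$$\sigma^2_{\mathrm{succ},m}=\min_{\mathbf{b}\in\mathbb{R}^{N_{\mathrm r}},\ \mathbf{c}\in\mathbb{R}^{m-1}}\ \|\mathbf{b}\|^2+\big\|\big(\mathbf{b}^{\mathsf T}\mathbf{H}+\mathbf{c}^{\mathsf T}\tilde{\mathbf{A}}_{m-1}-\tilde{\mathbf{a}}_m^{\mathsf T}\big)\mathbf{P}^{1/2}\big\|^2 . \tag{1}$$

**Definition 3 (Successive Computation Region [1]).** A set $\mathcal{I}$ of index pairs $(m,\ell)$ is *admissible* for $\tilde{\mathbf{A}}$ if $\mathbf{L}\tilde{\mathbf{A}}$ vanishes outside $\mathcal{I}$ for some real lower triangular matrix $\mathbf{L}$ with unit diagonal. A tuple $(R_1,\ldots,R_L)\in\mathbb{R}_+^L$ belongs to $\mathcal{R}^{(\mathrm{succ})}_{\mathrm{comp}}(\mathbf{H},\mathbf{A})$ if, for some $\tilde{\mathbf{A}}\in\mathbb{Z}^{M\times L}$ with $\mathrm{rowspan}(\mathbf{A})\subseteq\mathrm{rowspan}(\tilde{\mathbf{A}})$ and some $\mathcal{I}$ admissible for $\tilde{\mathbf{A}}$,

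$$R_\ell\le\frac12\log^+\!\left(\frac{P_\ell}{\sigma^2_{\mathrm{succ},m}}\right)\qquad\text{for all }(m,\ell)\in\mathcal{I}. \tag{2}$$

A zero variance imposes no constraint. ◊

**Theorem 1.** Fix $M$, powers $P_\ell>0$, rates $R_\ell\ge0$, and $\epsilon>0$. For all large enough $n$, there are a code with deterministic encoders and a fixed representative for each message value such that:

1. User $\ell$ has rate greater than $R_\ell-\epsilon$, and all of its codewords satisfy $\|\mathbf{x}_\ell\|^2\le nP_\ell$.
2. For every $N_{\mathrm r}$, $\mathbf{H}$, and $\mathbf{A}$ with $(R_1,\ldots,R_L)\in\mathcal{R}^{(\mathrm{succ})}_{\mathrm{comp}}(\mathbf{H},\mathbf{A})$, some deterministic decoder recovers $\mathbf{u}_1,\ldots,\mathbf{u}_M$ and $\mathbf{A}\mathbf{X}$ with probability of error at most $\epsilon$. □

With $M=L$, this gives [1, Theorem 2], with the order of quantifiers required by [1, Definition 4].

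**Corollary 1.** The parallel computation region [1, Theorem 1] is achievable. For a fixed number $K$ of receivers, the intersection of their parallel or successive computation regions is achievable [1, Theorems 6 and 7]. □

*Proof:* The parallel region is obtained from Definition 3 by forcing $\mathbf{c}=\mathbf{0}$ in (1) and taking $\mathcal{I}$ to be the support of $\tilde{\mathbf{A}}$, which is admissible with $\mathbf{L}=\mathbf{I}$. It is therefore contained in the successive region. For $K$ receivers, apply Theorem 1 with $\epsilon/K$ and take a union bound. The code and the representatives do not depend on the receiver. ∎

**Remark 1.** It suffices to prove Theorem 1 when all rates are positive. A user with $R_\ell=0$ can send $\mathbf{0}$, with $k_{\mathrm C,\ell}=k_{\mathrm F,\ell}=k_{\mathrm C}$ and $\tilde{\mathbf{w}}_\ell=\mathbf{0}$. Deleting its column from $\mathbf{H}$, $\mathbf{A}$, and $\tilde{\mathbf{A}}$ preserves admissibility and the row span inclusion, and it cannot increase (1). If no users remain, there is nothing to decode. ◊

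From now on, all rates are positive. Define the *noise tolerances* $\sigma_\ell^2=P_\ell\,2^{-2R_\ell}$. Then (2) is equivalent to

$$\sigma^2_{\mathrm{succ},m}\le\sigma_\ell^2\qquad\text{for all }(m,\ell)\in\mathcal{I}. \tag{3}$$

## IV. Lattice Codes from a Linear Hash

Nothing in this section depends on $\mathbf{H}$ or $\mathbf{A}$.

### A. Counting Grid Points

Let $\Gamma=\frac1n\mathbb{Z}^n$, and use Bertrand's postulate to choose a prime $p\in[n^2,2n^2]$. For $\mathbf{y}\in\mathbb{R}^n$ and $\rho>0$, define the ball

$$\mathcal{B}(\mathbf{y},\rho)=\{\mathbf{x}\in\Gamma:\|\mathbf{x}-\mathbf{y}\|\le\rho\sqrt n\}.$$

We will use finitely many values of $\rho$, none depending on $n$, and we take $n$ large throughout.

The cubes of side $1/n$ centered at the points of $\Gamma$ tile $\mathbb{R}^n$ and have half-diagonal $\sqrt n/(2n)$. If $V_n$ is the volume of the unit ball, comparing volumes gives

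$$V_n n^{3n/2}\Big(\rho-\frac1{2n}\Big)^n\le|\mathcal{B}(\mathbf{y},\rho)|\le V_n n^{3n/2}\Big(\rho+\frac1{2n}\Big)^n .$$

Set $r(\rho)=\lfloor\log_p|\mathcal{B}(\mathbf{0},\rho)|\rfloor$. Since $p=2^{o(n)}$, we have, uniformly in $\mathbf{y}$,

$$|\mathcal{B}(\mathbf{y},\rho)|\;p^{-r(\rho')}=(\rho/\rho')^n\,2^{o(n)}. \tag{4}$$

If $\mathbf{x}\ne\mathbf{x}'$ both lie in $\mathcal{B}(\mathbf{y},\rho)$, then $n(\mathbf{x}-\mathbf{x}')$ is a nonzero integer vector whose entries have magnitude at most $2\rho n^{3/2}<p$. Hence it is nonzero modulo $p$. In particular, $1\le|\mathcal{B}(\mathbf{0},\rho)|\le p^n$, so $0\le r(\rho)\le n$.

### B. Signal Levels and Linear Labeling

Fix $\theta>1$ with $4\log\theta<\min(\epsilon,R_1,\ldots,R_L)$, and set

$$k_{\mathrm C,\ell}=n-r\big(\sqrt{P_\ell}/\theta\big),\qquad k_{\mathrm F,\ell}=n-r\big(\theta^3\sigma_\ell\big).$$

By (4), the rate of user $\ell$ tends to $R_\ell-4\log\theta$, which is positive and exceeds $R_\ell-\epsilon$.

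For $\mathbf{G}\in\mathbb{Z}_p^{n\times n}$, define the additive map $\varphi:\Gamma\to\mathbb{Z}_p^n$ by

$$\varphi(\mathbf{x})=[\mathbf{G}\,(n\mathbf{x})]\bmod p .$$

When $\mathbf{G}$ is drawn uniformly, the last paragraph of Section IV-A shows that

$$\varphi(\mathbf{x})\ominus\varphi(\mathbf{x}')\ \text{ is uniform over }\mathbb{Z}_p^n\ \text{ for distinct }\mathbf{x},\mathbf{x}'\text{ in a common ball.} \tag{5}$$

Define the lattices

$$\Lambda_\ell=\{\boldsymbol{\lambda}\in\Gamma:\text{the last }n-k_{\mathrm F,\ell}\text{ entries of }\varphi(\boldsymbol{\lambda})\text{ are zero}\}.$$

Because $r$ is nondecreasing and $p$ is prime,

$$\sigma_j\le\sigma_\ell\ \Longrightarrow\ \Lambda_\ell\subseteq\Lambda_j, \tag{6}$$

$$\boldsymbol{\lambda}\in\Gamma,\quad q\in\{1,\ldots,p-1\},\quad q\boldsymbol{\lambda}\in\Lambda_j\ \Longrightarrow\ \boldsymbol{\lambda}\in\Lambda_j. \tag{7}$$

The open Voronoi region of $\Lambda_j$ is

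$$\mathcal{V}_j=\{\mathbf{e}\in\mathbb{R}^n:\|\mathbf{e}\|<\|\mathbf{e}-\boldsymbol{\lambda}\|\text{ for all }\boldsymbol{\lambda}\in\Lambda_j\setminus\{\mathbf{0}\}\}.$$

It is an intersection of half-spaces and is therefore convex.

### C. Existence of a Good Code

**Lemma 1.** Let $\delta>0$. For large enough $n$, there exist a matrix $\mathbf{G}$, vectors $\mathbf{d}_\ell\in\mathbb{Z}_p^n$, and deterministic encoders $\mathcal{E}_\ell$ with values in $\mathcal{B}_\ell=\mathcal{B}(\mathbf{0},\sqrt{P_\ell})$ that have the following property. With probability at least $1-\delta$ over the messages and an independent $\mathbf{z}\sim\mathcal{N}(\mathbf{0},\mathbf{I}_n)$, both of these statements hold:

(a) For every $\ell$, the vector $\varphi(\mathbf{x}_\ell)\ominus\mathbf{d}_\ell$ consists of $k_{\mathrm C,\ell}$ arbitrary entries, then $\mathbf{w}_\ell$, then $n-k_{\mathrm F,\ell}$ zeros.

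(b) For every $j$ and all real $\beta_0,\ldots,\beta_L$ with $\beta_0^2+\sum_\ell\beta_\ell^2P_\ell\le\sigma_j^2$,

$$\beta_0\mathbf{z}+\sum_{\ell=1}^L\beta_\ell\mathbf{x}_\ell\in\mathcal{V}_j. \qquad\square$$

*Proof:* We first establish (b) for inputs that are independent of $\mathbf{G}$. We then show that a random code produces nearly the same distribution.

**Independent inputs.** Draw $\mathbf{G}$ uniformly and each $\mathbf{x}_\ell$ uniformly from $\mathcal{B}_\ell$, independently of one another and of $\mathbf{z}$. The set $\mathcal{B}_\ell$ is invariant under permutations and sign changes of the coordinates, so $\mathbb{E}[\mathbf{x}_\ell\mathbf{x}_\ell^{\mathsf T}]$ is the identity times a scalar that is at most $P_\ell$. The inner product of any two of the independent vectors $\mathbf{z},\mathbf{x}_1,\ldots,\mathbf{x}_L$ thus has second moment $O(n)$, and it is $o(n)$ in probability. Also, $\|\mathbf{x}_\ell\|^2\le nP_\ell$, and $\|\mathbf{z}\|^2/n\to1$ in probability.

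Fix $j$, and fix coefficients in the enlarged ellipsoid $\beta_0^2+\sum_\ell\beta_\ell^2P_\ell\le\theta^2\sigma_j^2$. Put $\mathbf{e}=\beta_0\mathbf{z}+\sum_\ell\beta_\ell\mathbf{x}_\ell$. Expanding $\|\mathbf{e}\|^2$ shows that $\|\mathbf{e}\|\le\theta^2\sigma_j\sqrt n$ with probability tending to one.

Condition on such an $\mathbf{e}$, which leaves $\mathbf{G}$ uniform. The ball $\mathcal{B}(\mathbf{e},\theta^2\sigma_j)$ contains $\mathbf{0}$. If $\mathbf{e}\notin\mathcal{V}_j$, it also contains a nonzero point of $\Lambda_j$. By (5), a union bound, and (4), this has probability at most

$$|\mathcal{B}(\mathbf{e},\theta^2\sigma_j)|\;p^{-r(\theta^3\sigma_j)}=\theta^{-n}2^{o(n)}\to0 .$$

The ellipsoid of coefficients in (b) is compact and lies in the interior of the enlarged one. Cover it by finitely many cubes contained in the enlarged ellipsoid, chosen independently of $n$. With probability tending to one, the vertices of these cubes all give points of $\mathcal{V}_j$, and this holds for every $j$. Convexity of $\mathcal{V}_j$ then yields (b).

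**Random code.** Let $r_\ell=n-k_{\mathrm C,\ell}$, and let $\psi_\ell(\mathbf{x})$ denote the last $r_\ell$ entries of $\varphi(\mathbf{x})$. The *bin* of $\mathbf{s}\in\mathbb{Z}_p^{r_\ell}$ is $\{\mathbf{x}\in\mathcal{B}_\ell:\psi_\ell(\mathbf{x})=\mathbf{s}\}$.

Draw $\mathbf{G},\mathbf{d}_1,\ldots,\mathbf{d}_L$ independently and uniformly. Give each value of $\mathbf{w}_\ell$ the target

$$\mathbf{s}_\ell=(\text{last }r_\ell\text{ entries of }\mathbf{d}_\ell)\oplus\begin{bmatrix}\mathbf{w}_\ell\\ \mathbf{0}_{n-k_{\mathrm F,\ell}}\end{bmatrix}.$$

Draw its codeword uniformly from the bin of $\mathbf{s}_\ell$, independently across users and message values. Use the codeword $\mathbf{0}$ if the bin is empty. Statement (a) says exactly that $\psi_\ell(\mathbf{x}_\ell)=\mathbf{s}_\ell$ for all $\ell$. The targets of the transmitted messages are uniform, and they are independent of one another and of $\mathbf{G}$.

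**Comparison.** In the first experiment, define $\mathbf{s}_\ell=\psi_\ell(\mathbf{x}_\ell)$. Given $\mathbf{G}$, these targets are independent. Let $\pi_\ell$ be the conditional law of $\mathbf{s}_\ell$.

In both experiments, once $\mathbf{G}$ and the targets are given, the inputs are drawn from their bins by the same rule, and $\mathbf{z}$ is independent of everything else. The total variation distance between the two laws of $(\mathbf{G},\mathbf{s}_1,\ldots,\mathbf{s}_L,\mathbf{X},\mathbf{z})$ is therefore at most

$$\sum_{\ell=1}^L\mathbb{E}\sum_{\mathbf{s}}\big|\pi_\ell(\mathbf{s})-p^{-r_\ell}\big| .$$

Now $\mathbb{E}\sum_{\mathbf{s}}\pi_\ell(\mathbf{s})^2$ is the probability that two independent uniform points of $\mathcal{B}_\ell$ share a bin. By (5), it is at most $|\mathcal{B}_\ell|^{-1}+p^{-r_\ell}$. The Cauchy–Schwarz inequality and (4) give

$$\mathbb{E}\sum_{\mathbf{s}}\big|\pi_\ell(\mathbf{s})-p^{-r_\ell}\big|\le\Big(p^{r_\ell}\,\mathbb{E}\sum_{\mathbf{s}}\pi_\ell(\mathbf{s})^2-1\Big)^{1/2}\le\Big(\frac{p^{r_\ell}}{|\mathcal{B}_\ell|}\Big)^{1/2}=\theta^{-n/2}2^{o(n)}\to0 .$$

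Consider the event that (b) holds and $\psi_\ell(\mathbf{x}_\ell)=\mathbf{s}_\ell$ for all $\ell$. Its probability tends to one in the first experiment, and hence also in the second. For large $n$, some realization of $\mathbf{G}$, the $\mathbf{d}_\ell$, and the codebooks gives it probability at least $1-\delta$. ∎

## V. Successive Computation Achievability: Proof of Theorem 1

Fix the code from Lemma 1 with $\delta=\epsilon/(4M+2)$. It has the rates and powers required in part 1 of the theorem.

If a value of $\mathbf{w}_\ell$ satisfies the condition in Lemma 1(a), let $\tilde{\mathbf{w}}_\ell$ consist of entries $k_{\mathrm C}+1,\ldots,k_{\mathrm F}$ of $\varphi(\mathbf{x}_\ell)\ominus\mathbf{d}_\ell$. This is a representative of $\mathbf{w}_\ell$. For any other value, fix an arbitrary representative.

**Decoding:** The receiver draws $(\mathbf{w}'_1,\ldots,\mathbf{w}'_L)$ from the conditional distribution of the messages given $\mathbf{Y}$. Let $\mathbf{X}'$ be the corresponding matrix of codewords. The receiver outputs $\mathbf{A}\mathbf{X}'$ and the combinations $\bigoplus_\ell a_{m,\ell}\tilde{\mathbf{w}}'_\ell$.

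It is enough to analyze this randomized rule. The desired output is a function of the messages, and its deterministic maximum a posteriori estimate has no larger probability of error.

The sampled messages have the same joint law with $\mathbf{Y}$ as the true messages. Put $\mathbf{D}=\mathbf{X}-\mathbf{X}'$. The next lemma says that a combination which can be estimated accurately from $\mathbf{Y}$ is unlikely to differ between the two tuples by a nonzero lattice point.

**Lemma 2.** Fix $j$, $\mathbf{v}\in\mathbb{R}^L$, and $\mathbf{b}\in\mathbb{R}^{N_{\mathrm r}}$ such that

$$\|\mathbf{b}\|^2+\big\|(\mathbf{b}^{\mathsf T}\mathbf{H}-\mathbf{v}^{\mathsf T})\mathbf{P}^{1/2}\big\|^2\le\sigma_j^2 .$$

Then $\mathbb{P}\big(\mathbf{D}^{\mathsf T}\mathbf{v}\in\Lambda_j\setminus\{\mathbf{0}\}\big)\le2\delta$. □

*Proof:* The vectors $\mathbf{e}=\mathbf{Y}^{\mathsf T}\mathbf{b}-\mathbf{X}^{\mathsf T}\mathbf{v}$ and $\mathbf{e}'=\mathbf{Y}^{\mathsf T}\mathbf{b}-(\mathbf{X}')^{\mathsf T}\mathbf{v}$ have the same law. We have $\mathbf{e}=\mathbf{X}^{\mathsf T}(\mathbf{H}^{\mathsf T}\mathbf{b}-\mathbf{v})+\mathbf{Z}^{\mathsf T}\mathbf{b}$, where $\mathbf{Z}^{\mathsf T}\mathbf{b}$ is independent of $\mathbf{X}$ and distributed as $\|\mathbf{b}\|\mathbf{z}$. By Lemma 1(b), both $\mathbf{e}$ and $\mathbf{e}'$ lie in $\mathcal{V}_j$ with probability at least $1-2\delta$. In that case, $\boldsymbol{\lambda}=\mathbf{e}'-\mathbf{e}=\mathbf{D}^{\mathsf T}\mathbf{v}$ cannot be a nonzero point of $\Lambda_j$, since this would give

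$$\|\mathbf{e}\|<\|\mathbf{e}+\boldsymbol{\lambda}\|=\|\mathbf{e}'\|<\|\mathbf{e}'-\boldsymbol{\lambda}\|=\|\mathbf{e}\| . \qquad\blacksquare$$

*Proof of Theorem 1:* Let $f$ be a user with the smallest noise tolerance. By (6), $\Lambda_f$ contains every $\Lambda_\ell$. Fix a positive integer $T$ with $\sum_\ell P_\ell/T^2\le\sigma_f^2$, and take $n$ large enough that $p>T^L$. This is the last condition on $n$, and it does not involve $\mathbf{H}$ or $\mathbf{A}$.

Now let $\mathbf{H}$ and $\mathbf{A}$ be as in part 2 of the theorem, and take $\tilde{\mathbf{A}}$, $\mathcal{I}$, and $\mathbf{L}$ from Definition 3. For each $m$, let $\mathbf{t}_m^{\mathsf T}$ be the $m$th row of $\mathbf{L}\tilde{\mathbf{A}}$. It is supported on $\mathcal{S}_m=\{\ell:(m,\ell)\in\mathcal{I}\}$. Let $(\mathbf{b}_m,\mathbf{c}_m)$ attain the minimum in (1), and put $\mathbf{v}_m=\tilde{\mathbf{a}}_m-\tilde{\mathbf{A}}_{m-1}^{\mathsf T}\mathbf{c}_m$.

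Next, we approximate $\mathbf{t}_m$ by Dirichlet's argument. Split $[0,1)^L$ into $T^L$ half-open cubes of side $1/T$. Two of the multiples $0\,\mathbf{t}_m,1\,\mathbf{t}_m,\ldots,T^L\mathbf{t}_m$ have fractional parts in the same cube. Subtracting them gives an integer $q_m$ with $1\le q_m\le T^L<p$ and a decomposition

$$q_m\mathbf{t}_m=\hat{\mathbf{t}}_m+\boldsymbol{\eta}_m,\qquad\hat{\mathbf{t}}_m\in\mathbb{Z}^L,\qquad\|\boldsymbol{\eta}_m\|_\infty<1/T. \tag{8}$$

Since $1/T\le1$, the integer vector $\hat{\mathbf{t}}_m$ is also supported on $\mathcal{S}_m$.

For each $m$ with $\mathcal{S}_m\neq\emptyset$, let $j(m)$ be a user in $\mathcal{S}_m$ with the smallest noise tolerance. Lemma 2 applies to $(j(m),\mathbf{v}_m,\mathbf{b}_m)$ by (3), and to $(f,\boldsymbol{\eta}_m,\mathbf{0})$ by the choice of $T$. None of these choices is random. Hence, with probability at least $1-(4M+2)\delta=1-\epsilon$, statement (a) of Lemma 1 holds for both message tuples and, for all such $m$,

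$$\mathbf{D}^{\mathsf T}\boldsymbol{\eta}_m\notin\Lambda_f\setminus\{\mathbf{0}\},\qquad\mathbf{D}^{\mathsf T}\mathbf{v}_m\notin\Lambda_{j(m)}\setminus\{\mathbf{0}\}. \tag{9}$$

We show that decoding succeeds on this event. By (a), $\mathbf{x}_\ell-\mathbf{x}'_\ell\in\Lambda_\ell$ for each $\ell$. By (6), $\mathbf{D}^{\mathsf T}$ then maps every integer vector into $\Lambda_f$, and it maps integer vectors supported on a nonempty $\mathcal{S}_m$ into $\Lambda_{j(m)}$.

We prove by induction on $m$ that $\boldsymbol{\lambda}=\mathbf{D}^{\mathsf T}\tilde{\mathbf{a}}_m$ is zero. Assume $\tilde{\mathbf{A}}_{m-1}\mathbf{D}=\mathbf{0}$, which is vacuous for $m=1$. Both $\mathbf{t}_m$ and $\mathbf{v}_m$ differ from $\tilde{\mathbf{a}}_m$ by a real combination of $\tilde{\mathbf{a}}_1,\ldots,\tilde{\mathbf{a}}_{m-1}$, so

$$\boldsymbol{\lambda}=\mathbf{D}^{\mathsf T}\mathbf{t}_m=\mathbf{D}^{\mathsf T}\mathbf{v}_m .$$

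If $\mathcal{S}_m$ is empty, then $\mathbf{t}_m=\mathbf{0}$ and $\boldsymbol{\lambda}=\mathbf{0}$. Otherwise, we argue in three steps.

1. By (8), $\mathbf{D}^{\mathsf T}\boldsymbol{\eta}_m=\mathbf{D}^{\mathsf T}(q_m\tilde{\mathbf{a}}_m-\hat{\mathbf{t}}_m)$. This lies in $\Lambda_f$, so it is zero by (9).
2. Therefore $q_m\boldsymbol{\lambda}=\mathbf{D}^{\mathsf T}\hat{\mathbf{t}}_m\in\Lambda_{j(m)}$. Since $\boldsymbol{\lambda}\in\Gamma$, (7) gives $\boldsymbol{\lambda}\in\Lambda_{j(m)}$.
3. Since $\boldsymbol{\lambda}=\mathbf{D}^{\mathsf T}\mathbf{v}_m$, (9) gives $\boldsymbol{\lambda}=\mathbf{0}$.

Thus $\tilde{\mathbf{A}}\mathbf{D}=\mathbf{0}$, and the row span inclusion gives $\mathbf{A}\mathbf{X}'=\mathbf{A}\mathbf{X}$. Finally, additivity of $\varphi$ yields, for every $m$,

$$\bigoplus_{\ell=1}^L a_{m,\ell}\big(\varphi(\mathbf{x}'_\ell)\ominus\mathbf{d}_\ell\big)=\bigoplus_{\ell=1}^L a_{m,\ell}\big(\varphi(\mathbf{x}_\ell)\ominus\mathbf{d}_\ell\big).$$

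Entries $k_{\mathrm C}+1,\ldots,k_{\mathrm F}$ of the left side are the receiver's $m$th output, and the same entries of the right side are $\mathbf{u}_m$. ∎

## VI. Conclusions

The parallel and successive computation regions of [1] follow from a union bound, a collision count, and the pigeonhole principle. Convexity of the Voronoi region makes one code work for all channels, and Dirichlet approximation makes one prime work for all coefficient matrices. The results on primitive bases and multiple-access sum rates [1, Theorems 3–5] concern the rate expressions themselves, and we have not reproved them.

The scheme here differs from that of [1], which uses Voronoi codebooks and lattice quantizers. The achievability theorem does not require that structure, but the original construction remains the closer guide to implementation.
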